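\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[Optimal vanishing viscosity rates]{Beyond bounded Hessians: optimal rates of vanishing viscosity approximations to displacement monotone mean field games}
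\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the vanishing viscosity approximation to displacement monotone mean field games in $\R^d$ whose costs grow quadratically but need not have bounded second derivatives. The Hamiltonian may be non-separable. Suppose that the costs have smoothness of order $a\in[1,2]$ in the state and $b\in[1,2]$ in the velocity, and that the monotonicity is of power type $q\ge2$ in the velocity. With $\beta$ the noise intensity, we prove that the distribution of players converges at a rate of $\mathcal O(\beta^\theta)$, where
$\theta=\frac1q\max\{a,\frac{2ab}{a+b}\}$.
The value function converges locally uniformly at the same rate if the costs are also locally Lipschitz in the measure. For $d\ge2$ and every $(a,b,q)$, we construct a game that attains this rate, up to a logarithm when $a=1$. Thus, for $d\ge 2$, the $\mathcal O(\beta)$ rate of Yu, Du and Tang holds throughout such a class exactly when $a=q=2$. For $a=1$ and $b=q=2$ the optimal exponent is $2/3$, which is below the classical exponent $1$ for Hamilton--Jacobi equations.
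\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe equilibria of a continuum of players who interact through their distribution. On the state space $\R^d$, the value function $u^\beta$ and the distribution $\rho^\beta$ formally satisfy
\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_tu^\beta+H(x,-\nabla u^\beta,\rho^\beta_t)=\frac{\beta^2}{2}\Delta u^\beta,\\
\partial_t\rho^\beta_t+\operatorname{div}\{\rho^\beta_t\nabla_pH(x,-\nabla u^\beta,\rho_t^\beta)\}=\frac{\beta^2}{2}\Delta\rho^\beta_t,\\
u^\beta(T,x)=g(x,\rho_T^\beta),\qquad\rho_0^\beta=m_0.
\end{cases}
\end{equation}
Here $\beta\ge0$ is the noise intensity, and $H$ is the Legendre transform in $v$ of a running cost $L(x,v,\mu)$. We write $(u,\rho)=(u^0,\rho^0)$.

A small noise is often added to stabilize the computation of $(u,\rho)$, so one wants to know the error it causes. Yu, Du and Tang \cite{YDT} obtained the rate $\mathcal O(\beta)$ for $u^\beta$, $\nabla u^\beta$ and $\rho^\beta$, with a nonlocal and possibly non-separable Hamiltonian. They require stability with respect to the initial condition, which displacement monotonicity provides. They also require bounded second derivatives and uniform convexity of $H$ in $p$, and they point out that this excludes power-type Hamiltonians \cite[Remark 2.7]{YDT}. Their rate equals the classical one for a single Hamilton--Jacobi (HJ) equation \cite{CL}. The classical rate, however, needs only Lipschitz data. This suggests that the second-order hypotheses might be removable.

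We show that some of them are removable and others are not, and we find the exact exponent when they are relaxed. We consider displacement monotone games with quadratic growth, described by three parameters (see Section \ref{sc:ass}). The numbers $a,b\in[1,2]$ measure the smoothness of the costs in $x$ and in $v$, with $1$ corresponding to locally Lipschitz and $2$ to $C^{1,1}$. The number $q\ge2$ measures the strength of the monotonicity in $v$. The displacement monotone games covered by \cite{YDT} have $a=b=q=2$. Put
\begin{equation}\label{eq:theta}
\kappa:=\max\Big\{a,\frac{2ab}{a+b}\Big\},\qquad\theta:=\frac\kappa q .
\end{equation}
We prove that the equilibrium exists and is unique, and that
\[
\sup_{t\in[0,T]}W_2(\rho^\beta_t,\rho_t)\le C\beta^\theta
\]
with $C$ independent of $m_0$ (Theorem \ref{thm:rho}). If the costs are locally Lipschitz in the measure and $L$ is quadratically coercive in $v$, then also $|u^\beta-u|\le C(1+|x|)\beta^\theta$ (Theorem \ref{thm:u}).

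Our main result is that for $d\ge2$ the exponent $\theta$ is optimal in both estimates, for every $(a,b,q)$ (Theorem \ref{thm:lower}). For $a>1$, one fixed game has errors at least $c\beta^\theta$ for all $\beta\in(0,1]$. For $a=1$, the lower bound loses a logarithm, or an arbitrarily slowly vanishing factor along a sequence. The initial law may be any square-integrable law on a coordinate hyperplane. If $1<a<b$, it may also be any compactly supported law, including a smooth one. Some special cases are:
\begin{center}
\medskip
\begin{tabular}{l|c|c}
Data & $(a,b,q)$ & optimal exponent\\ \hline
bounded Hessians, $H$ uniformly convex in $p$ & $(2,2,2)$ & $1$\\
$H$ not uniformly convex in $p$ & $(2,b,2)$ & $1$\\
costs $C^{1,s}$ in $x$ & $(1+s,2,2)$ & $(2+2s)/(3+s)$\\
costs locally Lipschitz in $x$ & $(1,2,2)$ & $2/3$\\
costs locally Lipschitz in $(x,v)$ & $(1,1,2)$ & $1/2$\\
$H$ like $|p|^r$ near $p=0$, $1<r<2$ & $(2,2,\frac r{r-1})$ & $2(r-1)/r$
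\end{tabular}
\medskip
\end{center}
For $b=q=2$ and $a>1$, the rate for $\rho^\beta$ is attained even with $H=\frac12|p|^2-f(x,\mu)$ and $m_0=\delta_0$, in every dimension $d\ge1$ (Theorem \ref{thm:quad}).

The proof has three steps.
\begin{enumerate}
\item When the flow of measures is frozen, noise raises a player's optimal cost by at most $C\beta^\kappa$ (Lemma \ref{lem:frozen}).
\item The optimal cost is convex in $\beta$. This converts the first step into a bound $C\beta^\kappa$ on the monotonicity pairing of the two equilibria, and taking a $q$-th root gives the upper bounds.
\item For the lower bounds, we let one coordinate be attracted to $0$, where the costs are singular. Noise keeps it at a distance of at least order $\beta^{\kappa/a}$ from $0$ for a positive fraction of the time (Lemma \ref{lem:occ}). A jointly convex cost turns this fluctuation into a drift of another coordinate, of order $\beta^{\kappa/q}$ and of one sign (Lemma \ref{lem:R}). The drift moves the population mean, which enters every player's cost.
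\end{enumerate}

\medskip
{\bf Organization of the paper}: Section \ref{sc:lit} reviews related work. Section \ref{sc:set} gives the assumptions and the notion of equilibrium. Sections \ref{sc:rho} and \ref{sc:u} prove the upper bounds, and Section \ref{sc:ex} constructs the examples. Section \ref{sc:con} lists what remains open.

\subsection{Literature review}\label{sc:lit}
Displacement monotonicity goes back to Ahuja \cite{Ahuja}. It was extended to non-separable Hamiltonians by Gangbo, M\'esz\'aros, Mou and Zhang \cite{GMMZ}. M\'esz\'aros and Mou \cite{MM} proved that \eqref{eq:mfg} is well-posed for all $\beta\ge0$ when the data are displacement monotone and $C^{1,1}$. Meynard \cite{Mey} studies a weak notion of solution to the master equation in the $L^2$-monotone setting.

For a single HJ equation with a uniformly convex Hamiltonian and semiconcave data, Cirant and Goffi \cite{CG} and Chaintron and Daudin \cite{CD} improved the classical rate to $\mathcal O(\beta^2|\log\beta|)$. For Lasry--Lions monotone MFGs on the torus with a separable Hamiltonian and a regularizing coupling, Tang and Zhang \cite{TZ} obtained the rate $\mathcal O(\beta^{1/2})$ for $u^\beta$. Ciampa and Goffi \cite{CiG} improved it to $\mathcal O(\beta)$, and proved the rate $\mathcal O(\beta^{1/4})$ in $W_2$ when $u^\beta$ is uniformly $C^{1,1}$.

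Several of our tools are classical. Pairing the differences of states and adjoint variables is the usual monotonicity method for forward-backward SDEs \cite{PW,MM}, and existence comes from the theory of maximal monotone operators \cite{Brezis}. Estimating a derivative with respect to the viscosity is the idea of the adjoint method \cite{Evans}. The length $\beta^{\kappa/a}$ equals $\beta^{4/3}$ for $(a,b)=(1,2)$, which is the Airy scaling of a diffusion in a linear potential, as in \cite{FS}. The loss of a root in passing from optimal values to optimizers is familiar in optimization \cite{BS}.

\medskip
{\bf Comparison to previous work}: The results for nonlocal couplings in \cite{TZ,YDT,CiG} assume bounds on two derivatives in $x$ and a uniformly convex Hamiltonian, and they are upper bounds. Within the displacement monotone class, we recover the rate of \cite{YDT} for $\rho^\beta$, remove the uniform convexity, and treat less regular data with matching lower bounds. We do not know of an earlier lower bound showing that a displacement monotone game can converge more slowly than $\beta$. Unlike \cite{YDT}, we do not consider stable games that are not monotone, and we give no uniform upper bound on $\nabla u^\beta-\nabla u$.

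\section{Notations, Assumptions and Problem Formulation}\label{sc:set}

\subsection{Notations}
We work on a probability space with a $d$-dimensional Brownian motion $B$. The filtration $(\mathcal F_t)$ is generated by $B$ and an independent $\sigma$-field $\mathcal F_0$, and is augmented. The initial state $\xi\in L^2(\mathcal F_0)$ has law $m_0$. The norm of $L^2(\Omega)$ is $\|\cdot\|_2$. Let $\HH$ be the Hilbert space of progressively measurable $\R^d$-valued processes with $\|h\|^2:=\E\int_0^T|h_t|^2dt<\infty$, and put $(Ih)_t:=\int_0^th_s\,ds$.

The space $\cP_2=\cP_2(\R^d)$ carries the Wasserstein distance $W_2$. We write $\bar\mu:=\int x_1\,\mu(dx)$ for the mean of the first coordinate, and $\be_1,\dots,\be_d$ for the standard basis. Second differences are denoted by
\[
\cD_hf(z):=f(z+h)+f(z-h)-2f(z).
\]
Second differences and subdifferentials of $L$ and $g$ are taken with the measure fixed. If $f$ is convex and $\zeta^\pm\in\partial f(z\pm h)$, adding two subgradient inequalities gives
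\begin{equation}\label{eq:mid}
\langle\zeta^+-\zeta^-,h\rangle\ge\cD_hf(z).
\end{equation}

\subsection{Assumptions}\label{sc:ass}
Fix $a,b\in[1,2]$, $q\in[2,\infty)$ and $M\ge1$.

\begin{assumption}[Convexity and regularity]\label{as:reg}
The functions $L:\R^d\times\R^d\times\cP_2\to\R$ and $g:\R^d\times\cP_2\to\R$ are continuous. For each $\mu$, the functions $L(\cdot,\cdot,\mu)$ and $g(\cdot,\mu)$ are convex, and
\[
\cD_{(h,w)}L(x,v,\mu)\le M\big(|h|^a+|h|^2+|w|^b+|w|^2\big),\qquad
\cD_hg(x,\mu)\le M\big(|h|^a+|h|^2\big).
\]
\end{assumption}

\begin{assumption}[Displacement monotonicity]\label{as:mon}
For $i=1,2$, let $X^i,V^i,P^i,Q^i,G^i$ be square-integrable random vectors such that, with $\mu^i=\Law(X^i)$, we have $(P^i,Q^i)\in\partial L(X^i,V^i,\mu^i)$ and $G^i\in\partial g(X^i,\mu^i)$ almost surely. Then $\E\langle G^1-G^2,X^1-X^2\rangle\ge0$, and
\begin{gather}
\cM:=\E\big[\langle P^1-P^2,X^1-X^2\rangle+\langle Q^1-Q^2,V^1-V^2\rangle\big]\ge0,\label{eq:M}\\
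\|V^1-V^2\|_2^2\le M\big(\cM+\cM^{2/q}+\|X^1-X^2\|_2^2\big).\label{eq:coer}
\end{gather}
\end{assumption}

The next assumption is used only for the value function.

\begin{assumption}[Dependence on the measure and coercivity]\label{as:lip}
We have $L(x,v,\delta_0)\ge|v|^2/M-M(1+|x|^2)$, and
\begin{multline*}
|L(x,v,\mu)-L(x,v,\nu)|+|g(x,\mu)-g(x,\nu)|\\
\le M\big(1+|x|+|v|+W_2(\mu,\delta_0)+W_2(\nu,\delta_0)\big)W_2(\mu,\nu).
\end{multline*}
\end{assumption}

\begin{remark}[Comparison with \cite{YDT}]
Suppose that the data are displacement monotone and satisfy \cite[Assumptions 2.1--2.3]{YDT}. Then $L$ and $g$ are convex \cite[Lemmas 2.3 and 2.5]{MM}, their gradients are Lipschitz in all variables, and $\nabla^2_{vv}L\succcurlyeq\|\nabla^2_{pp}H\|_\infty^{-1}I_d$. By Young's inequality, Assumptions \ref{as:reg} and \ref{as:mon} hold with $a=b=q=2$.

Adding $|x|^a+|v|^b$ to such an $L$ can only increase $\cM$, so it gives a possibly non-separable game with parameters $(a,b,2)$. The case $b=1$ allows Hamiltonians with flat parts, such as $\frac12(|p|-1)_+^2$. The case $q>2$ allows $H=|p|^r+|p|^2$ with $r=q/(q-1)$.
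\end{remark}

Assumption \ref{as:reg} implies growth bounds. For $\mu$ in a compact subset of $\cP_2$, the function $L(\cdot,\cdot,\mu)$ is uniformly bounded on the unit ball. Convexity and the bound on $\cD_zL(0,\mu)$ then give, with $z=(x,v)$,
\begin{equation}\label{eq:growth}
-C(1+|z|)\le L(z,\mu)\le C(1+|z|^2),\qquad|\zeta|\le C(1+|z|)\quad\text{for }\zeta\in\partial L(z,\mu).
\end{equation}
The same holds for $g$. Under Assumption \ref{as:lip}, these bounds are uniform on bounded subsets of $\cP_2$.

\subsection{Problem Formulation}
Since the data need not be differentiable, we interpret \eqref{eq:mfg} through the control problem from which it is derived. For a flow $\mu\in C([0,T];\cP_2)$, a number $\sigma\in\R$, a state $\zeta\in L^2(\mathcal F_t)$ and a control $\alpha\in\HH$, let
\begin{gather*}
X_s=\zeta+\int_t^s\alpha_{s'}\,ds'+\sigma(B_s-B_t),\\
J^\sigma_\mu(t,\zeta;\alpha):=\E\Big[\int_t^TL(X_s,\alpha_s,\mu_s)\,ds+g(X_T,\mu_T)\Big],\qquad
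\cV^\sigma_\mu(t,\zeta):=\inf_{\alpha\in\HH}J^\sigma_\mu(t,\zeta;\alpha).
\end{gather*}

\begin{definition}
An equilibrium with noise $\beta\ge0$ is a control $\alpha^\beta\in\HH$ that minimizes $J^\beta_{\rho^\beta}(0,\xi;\cdot)$, where $X^\beta:=\xi+I\alpha^\beta+\beta B$ and $\rho^\beta_t:=\Law(X^\beta_t)$. Its value function is $u^\beta(t,x):=\cV^\beta_{\rho^\beta}(t,x)$.
\end{definition}

For the $C^{1,1}$ data of \cite{MM}, this gives the usual solution of \eqref{eq:mfg}.

We will use the first-order condition in the following form. Given $\beta$ and $\alpha$, let $X=\xi+I\alpha+\beta B$ and $\mu_t=\Law(X_t)$. A \emph{selection along $(\alpha,\beta)$} is a triple $\Gamma=(P,Q,G)\in\HH\times\HH\times L^2(\mathcal F_T)$ with $(P_t,Q_t)\in\partial L(X_t,\alpha_t,\mu_t)$ and $G\in\partial g(X_T,\mu_T)$ almost everywhere. We write
\[
\Gamma[Z,h]:=\E\Big[\int_0^T\big(\langle P_t,Z_t\rangle+\langle Q_t,h_t\rangle\big)dt+\langle G,Z_T\rangle\Big].
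\]
Let $A(\alpha)\subset\HH$ be the subdifferential of $J^\beta_\mu(0,\xi;\cdot)$ at $\alpha$, with this flow $\mu$ held fixed. It is nonempty, closed and convex.

The subdifferential of a continuous convex integral functional on $L^2$ consists of the $L^2$ selections of the pointwise subdifferential \cite{Rock}. The chain rule holds for a continuous convex function composed with a continuous affine map \cite[Chapter I]{ET}. Both facts apply by \eqref{eq:growth}. Hence $A(\alpha)$ consists of the functionals $h\mapsto\Gamma[Ih,h]$, where $\Gamma$ ranges over the selections. In particular, $\alpha$ is an equilibrium if and only if some selection satisfies
\begin{equation}\label{eq:foc}
\Gamma[Ih,h]=0\qquad\text{for all }h\in\HH.
\end{equation}
We call such a selection a \emph{multiplier}.

\section{Convergence of $\rho^\beta$ and $\alpha^\beta$}\label{sc:rho}

Assumptions \ref{as:reg} and \ref{as:mon} are in force in this section, and $C$ depends only on $d,T,M,a,b,q$.

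\begin{lemma}\label{lem:gron}
For $i=1,2$, let $\Gamma^i$ be a selection along $(\alpha^i,\beta_i)$, with state $X^i$. Let $\cM_t$ be the quantity \eqref{eq:M} at time $t$, with $V^i=\alpha^i_t$, and put $\cG:=(\Gamma^1-\Gamma^2)[X^1-X^2,\alpha^1-\alpha^2]$. Then
\[
0\le\int_0^T\cM_t\,dt\le\cG,\qquad\|\alpha^1-\alpha^2\|^2\le C\big(\cG+\cG^{2/q}+|\beta_1-\beta_2|^2\big).
\]
\end{lemma}

\begin{proof}
The first claim follows from the monotonicity of $L$ and $g$. Put $f(t)=\E\int_0^t|\alpha^1_s-\alpha^2_s|^2ds$. Then $\|X^1_t-X^2_t\|_2^2\le2Tf(t)+2dT|\beta_1-\beta_2|^2$. Integrating \eqref{eq:coer} and using H\"older's inequality, we get
\[
f(t)\le M\big(\cG+T^{1-2/q}\cG^{2/q}+2dT^2|\beta_1-\beta_2|^2\big)+2MT\int_0^tf(s)\,ds.
\]
Gr\"onwall's inequality gives the second claim.
\end{proof}

\begin{proposition}\label{prop:wp}
For each $\beta\ge0$ there is a unique equilibrium.
\end{proposition}

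\begin{proof}
Apply Lemma \ref{lem:gron} with $\beta_1=\beta_2=\beta$. For $w^i\in A(\alpha^i)$ it gives
\[
\cG=\langle w^1-w^2,\alpha^1-\alpha^2\rangle_\HH\ge0,\qquad\|\alpha^1-\alpha^2\|^2\le C(\cG+\cG^{2/q}).
\]
Thus $A$ is monotone and has at most one zero. Fixing $(\alpha^2,w^2)$ and using $\cG^{2/q}\le1+\cG$, we also see that $A^{-1}$ maps bounded sets to bounded sets. A maximal monotone operator on a Hilbert space with this last property is onto \cite[Chapter II]{Brezis}. So it remains to prove maximality.

Suppose that $\langle w'-w,\alpha'-\alpha\rangle_\HH\ge0$ whenever $w'\in A(\alpha')$. Fix $h\in\HH$ and take $w_n\in A(\alpha+h/n)$, so that $\langle w_n,h\rangle_\HH\ge\langle w,h\rangle_\HH$. The flows $\mu^n$ of $\alpha+h/n$ converge uniformly to the flow $\mu$ of $\alpha$, and they take values in one compact subset of $\cP_2$. By \eqref{eq:growth}, the sequence $(w_n)$ is bounded, so it has a weak limit point $w_\infty$. For each $\alpha'\in\HH$, dominated convergence lets us pass to the limit in
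\[
J^\beta_{\mu^n}(0,\xi;\alpha')\ge J^\beta_{\mu^n}(0,\xi;\alpha+h/n)+\langle w_n,\alpha'-\alpha-h/n\rangle_\HH .
\]
This gives $w_\infty\in A(\alpha)$. Hence $\langle w,h\rangle_\HH\le\sup_{w'\in A(\alpha)}\langle w',h\rangle_\HH$ for every $h$. Since $A(\alpha)$ is closed and convex, $w\in A(\alpha)$.
\end{proof}

We next estimate the cost of noise to a single player.

\begin{lemma}\label{lem:frozen}
For all $\mu\in C([0,T];\cP_2)$, $t\in[0,T]$, $\zeta\in L^2(\mathcal F_t)$ and $|\sigma|\le2$,
\[
\cV^0_\mu(t,\zeta)\le\cV^\sigma_\mu(t,\zeta)\le\cV^0_\mu(t,\zeta)+C|\sigma|^\kappa.
\]
\end{lemma}

\begin{proof}
We omit $\mu,t,\zeta$ from the notation. Given $\alpha$, let $\hat\alpha_s=\E[\alpha_s\mid\mathcal F_t]$. The noiseless state of $\hat\alpha$ is $\hat X_s=\E[X_s\mid\mathcal F_t]$, so Jensen's inequality gives $J^0(\hat\alpha)\le J^\sigma(\alpha)$. This proves the first inequality. With $\sigma=0$, it also shows that $\cV^0$ is the infimum over $\mathcal F_t$-measurable controls.

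Fix such a control $\hat\alpha$, with noiseless state $\hat X$, and let $\sigma\ne0$. For $k\ge0$, let $Z$ solve $dZ_s=-kZ_s\,ds+\sigma\,dB_s$ with $Z_t=0$. Under noise $\sigma$, the control $\hat\alpha-kZ$ has state $\hat X+Z$. The process $Z$ is symmetric and independent of $\mathcal F_t$, so
\begin{equation}\label{eq:sym}
J^\sigma(\hat\alpha-kZ)-J^0(\hat\alpha)=\frac12\E\Big[\int_t^T\cD_{(Z_s,-kZ_s)}L(\hat X_s,\hat\alpha_s,\mu_s)\,ds+\cD_{Z_T}g(\hat X_T,\mu_T)\Big].
\end{equation}
If $a>b$, take $k=0$. Then \eqref{eq:sym} is at most $C|\sigma|^a=C|\sigma|^\kappa$. If $a\le b$, then
\begin{equation}\label{eq:bal}
\frac\kappa a+\frac\kappa b=2.
\end{equation}
Put $\ell=|\sigma|^{\kappa/a}$ and $k=\sigma^2/\ell^2$. Then $\E|Z_s|^2\le d\ell^2/2$ and $k\ell=|\sigma|^{\kappa/b}$. So \eqref{eq:sym} is at most $C\big(\ell^a+\ell^2+(k\ell)^b+(k\ell)^2\big)\le C|\sigma|^\kappa$. Taking the infimum over $\hat\alpha$ finishes the proof.
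\end{proof}

\begin{theorem}\label{thm:rho}
Under Assumptions \ref{as:reg} and \ref{as:mon}, there is $C=C(d,T,M,a,b,q)$ such that for all $m_0\in\cP_2$ and $\beta\in(0,1]$,
\begin{equation}\label{eq:main}
\|\alpha^\beta-\alpha^0\|+\Big\|\sup_{t\le T}|X_t^\beta-X^0_t|\Big\|_2+\sup_{t\le T}W_2(\rho^\beta_t,\rho_t)\le C\beta^\theta.
\end{equation}
Moreover, if $\cM_t$ is computed from any multipliers $\Gamma^\beta$ and $\Gamma^0$ of the two equilibria, then
\begin{equation}\label{eq:gap}
\int_0^T\cM_t\,dt\le C\beta^\kappa.
\end{equation}
\end{theorem}

\begin{proof}
For $\beta'\in\{0,\beta\}$, put $N_{\beta'}:=\Gamma^{\beta'}[B,0]$, and let $\cV^\sigma=\cV^\sigma_{\rho^{\beta'}}(0,\xi)$. The state with control $\alpha$ and noise $\sigma$ differs from $X^{\beta'}$ by $I(\alpha-\alpha^{\beta'})+(\sigma-\beta')B$. The subgradient inequality and \eqref{eq:foc} therefore give
\[
J^\sigma_{\rho^{\beta'}}(0,\xi;\alpha)\ge\cV^{\beta'}+(\sigma-\beta')N_{\beta'}\qquad\text{for all }\alpha\in\HH.
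\]
In particular, every $\cV^\sigma$ is finite. By Lemma \ref{lem:frozen}, for $|\sigma|\le2$,
\[
(\sigma-\beta')N_{\beta'}\le\cV^\sigma-\cV^{\beta'}\le\cV^\sigma-\cV^0\le C|\sigma|^\kappa.
\]
The choices $(\beta',\sigma)=(\beta,2\beta)$ and $(\beta',\sigma)=(0,-\beta)$ give $\beta N_\beta\le C\beta^\kappa$ and $-\beta N_0\le C\beta^\kappa$.

Since $X^\beta-X^0=I(\alpha^\beta-\alpha^0)+\beta B$, condition \eqref{eq:foc} yields
\[
\cG=(\Gamma^\beta-\Gamma^0)[X^\beta-X^0,\alpha^\beta-\alpha^0]=\beta N_\beta-\beta N_0\le C\beta^\kappa.
\]
Lemma \ref{lem:gron} now gives \eqref{eq:gap}, as well as $\|\alpha^\beta-\alpha^0\|^2\le C(\beta^\kappa+\beta^{2\kappa/q}+\beta^2)\le C\beta^{2\theta}$. The rest of \eqref{eq:main} follows from Doob's inequality, because $\theta\le1$.
\end{proof}

\begin{remark}
For smooth solutions, It\^o's formula gives $N_\beta=\beta\int_0^T\!\int\Delta u^\beta\,d\rho^\beta_t\,dt$. Integrals of this kind are central to \cite{CG,CD}, and \cite[Section 1.1]{YDT} suggests using them for non-separable games. Here the bound on $N_\beta$ comes from convexity in the noise intensity.
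\end{remark}

\section{Convergence of $u^\beta$}\label{sc:u}

\begin{theorem}\label{thm:u}
Under Assumptions \ref{as:reg}--\ref{as:lip}, there is $C=C(L,g,T,m_0)$ such that for all $\beta\in(0,1]$ and $(t,x)\in[0,T]\times\R^d$,
\[
|u^\beta(t,x)-u(t,x)|\le C(1+|x|)\beta^\theta.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:rho}, the measures $\rho^\beta_s$ with $\beta\in[0,1]$ and $s\in[0,T]$ lie in a bounded subset of $\cP_2$. On this subset, \eqref{eq:growth} and Assumption \ref{as:lip} give constants such that
\[
\tilde L:=L+C_1(1+|x|+|v|)\ge0,\qquad|v|^2\le C\big(\tilde L+1+|x|^2\big).
\]
Let $\mu\in\{\rho^\beta,\rho\}$. In the definition of $\cV^0_\mu(t,x)$, it suffices to consider controls that vanish before time $t$ and satisfy $J^0_\mu(t,x;\alpha)\le J^0_\mu(t,x;0)\le C(1+|x|^2)$. For such a control, the linear lower bound on $g$ gives $\E\int_t^T\tilde L\,ds\le C(1+|x|^2+\|\alpha\|)$. Hence $f(s)=\E\int_t^s|\alpha_{s'}|^2ds'$ satisfies
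\[
f(s)\le C(1+|x|^2+\|\alpha\|)+C\int_t^sf(s')\,ds'.
\]
By Gr\"onwall's inequality, $\|\alpha\|\le C(1+|x|)$.

So $\cV^0_{\rho^\beta}(t,x)$ and $\cV^0_\rho(t,x)=u(t,x)$ are finite, and both are infima over the same ball of controls. On this ball, Assumption \ref{as:lip} and Theorem \ref{thm:rho} give
\[
|J^0_{\rho^\beta}(t,x;\alpha)-J^0_\rho(t,x;\alpha)|\le C(1+|x|)\beta^\theta.
\]
The same bound then holds for the difference of the infima. Finally, Lemma \ref{lem:frozen} gives $|u^\beta(t,x)-\cV^0_{\rho^\beta}(t,x)|\le C\beta^\kappa\le C\beta^\theta$.
\end{proof}

\section{Examples and lower bounds}\label{sc:ex}

If $a>b$, then $|w|^a\le|w|^b+|w|^2$. So a game with parameters $(a,a,q)$ also has parameters $(a,b,q)$, and the two triples have the same $\theta$. We may therefore assume $a\le b$ in all the constructions, and \eqref{eq:bal} holds. Put $r:=q/(q-1)\in(1,2]$. Unless stated otherwise, $c,C>0$ depend only on $d,T,a,b,q$.

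\subsection{Two lemmas}
Define a profile $S:\R\to[0,\infty)$ by
\begin{equation}\label{eq:S}
S(y)=|y|^a\quad\text{if }a>1,\qquad
S(y)=\sum_{n\ge0}\varepsilon_n\frac{2^{-n}y^2}{4^{-n}+y^2}\quad\text{if }a=1.
\end{equation}
The numbers $\varepsilon_n>0$, with $\sum_n\varepsilon_n\le1$, will be chosen later. In both cases $S$ is even, it is positive and $C^2$ away from $0$, and
\begin{equation}\label{eq:Sprop}
0\le yS'(y)\le2S(y),\qquad|y^2S''(y)|\le2S(y),\qquad\lim_{y\to0}S(y)/y=0.
\end{equation}
To check this for $a=1$, let $S_n$ be the $n$-th summand and $s=4^ny^2$. Then $yS_n'/S_n=2/(1+s)$ and $y^2S_n''/S_n=2(1-3s)/(1+s)^2$. The limit follows by dominated convergence, since $S_n\le\varepsilon_n|y|/2$.

Let $\phi$ be the even convex $C^1$ function with $\phi(0)=0$ and $\phi'(y)=\int_0^yS(s)s^{-2}ds$. If $a>1$, then $\phi(y)=|y|^a/(a(a-1))$. If $a=1$, then $|\phi'|\le\pi/2$. In both cases
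\begin{equation}\label{eq:phi}
0\le\cD_h\phi\le C|h|^a.
\end{equation}
Finally, define
\[
R(p,y):=S(y)\tanh\big(p/S(y)^{1/r}\big)\quad\text{for }y\ne0,\qquad R(p,0):=0.
\]
Its derivative in $p$ is nonnegative:
\begin{equation}\label{eq:Rp}
R_p(p,y)=S(y)^{1/q}\sech^2\big(p/S(y)^{1/r}\big).
\end{equation}
This derivative will produce the drift. The first lemma shows that a small multiple of $R$ is compatible with convexity.

\begin{lemma}\label{lem:R}
The function $R$ is $C^1$ on $\R^2$. There is $\eta=\eta(q)>0$ such that both functions
\[
(p,y)\mapsto\tfrac12\big(|p|^r+\phi(y)\big)\pm\eta R(p,y)
\]
are convex and nonnegative.
\end{lemma}

\begin{proof}
Put $\lambda=p/S^{1/r}$ and $j(\lambda)=\tanh\lambda-\frac\lambda r\sech^2\lambda$. For $y\neq0$ we have $R_y=S'j(\lambda)$. Thus $|R|\le S$, $|R_p|\le S^{1/q}$ and $|R_y|\le CS/|y|$. By \eqref{eq:Sprop}, $R$ is $C^1$, and it vanishes together with its gradient on $\{y=0\}$.

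For $py\ne0$, we use $S^{1-2/r}=|p|^{r-2}|\lambda|^{2-r}$ to write
\begin{gather*}
R_{pp}=|p|^{r-2}\,|\lambda|^{2-r}\tanh''\lambda,\qquad
R_{py}=\frac{S'}{S^{1/2}}\,|p|^{r/2-1}\,|\lambda|^{1-r/2}j'(\lambda),\\
R_{yy}=S''j(\lambda)-\frac{(S')^2}{rS}\,\lambda j'(\lambda).
\end{gather*}
All the functions of $\lambda$ here are bounded, because $r\le2$ and the derivatives of $\tanh$ decay exponentially. Also, \eqref{eq:Sprop} gives $|S''|\le2\phi''$ and $(S')^2/S\le4\phi''$. Therefore
\[
\pm\nabla^2R\preccurlyeq C(q)\operatorname{diag}\big(|p|^{r-2},\phi''(y)\big)\qquad\text{for }py\ne0.
\]
For small $\eta$, both functions in the statement have a nonnegative Hessian off the two axes. Being $C^1$, they are convex on every line other than the axes, and hence everywhere by continuity. They vanish with their gradients at the origin, so they are nonnegative.
\end{proof}

The second lemma says that a control of cost $\beta^\kappa$ cannot confine a player to an interval much shorter than $\beta^{\kappa/a}$.

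\begin{lemma}\label{lem:occ}
For every $K>0$ there is $c_1\in(0,1)$, depending only on $K,T,b$, with the following property. Let $\beta\in(0,1]$, and let $y$ be a real square-integrable process with $dy_t=w_t\,dt+\beta\,dB_{t,i}$ for a coordinate $B_{t,i}$ of $B_t$. If $\E\int_{T/2}^T|w_t|^b\,dt\le K\beta^\kappa$, then
\[
\int_{T/2}^T\PP\big(|y_t|\le c_1\beta^{\kappa/a}\big)\,dt\le\frac T8.
\]
\end{lemma}

\begin{proof}
For $\ell>0$, the convex function $\chi(y)=(\ell^2+y^2)^{1/2}$ satisfies $|\chi'|\le1$, and $\chi''\ge1/(3\ell)$ on $[-\ell,\ell]$. It\^o's formula and H\"older's inequality give
\begin{align*}
\frac{\beta^2}{6\ell}\int_{T/2}^T\PP(|y_t|\le\ell)\,dt
&\le\E|y_T-y_{T/2}|+\E\int_{T/2}^T|w_t|\,dt\\
&\le\beta\sqrt T+2T^{1-1/b}K^{1/b}\beta^{\kappa/b}.
\end{align*}
Since $\kappa/b=2a/(a+b)\le1$, the right side is at most $C(K,T,b)\beta^{\kappa/b}$. By \eqref{eq:bal}, the integral on the left is at most $6C(K,T,b)\,\ell\beta^{-\kappa/a}$. Take $\ell=c_1\beta^{\kappa/a}$ with $c_1$ small.
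\end{proof}

\subsection{A game that attains the rate}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $T>0$, $a,b\in[1,2]$ and $q\ge2$. Let $m_0\in\cP_2$, and suppose that either
\begin{enumerate}
\item[(i)] $m_0$ is concentrated on $\{x_2=0\}$, or
\item[(ii)] $1<a<b$ and $m_0$ has compact support.
\end{enumerate}
Then there are costs $L=L(x,v)$ and $g=g(x,\mu)$ satisfying Assumptions \ref{as:reg}--\ref{as:lip} with the following properties. The cost $g$ is affine in $x$, depends on $\mu$ only through $\bar\mu$, and is also Lasry--Lions monotone. With $e_\beta:=\bar\rho^\beta_T-\bar\rho_T$ and positive constants that may depend on $m_0$ but not on $\beta\in(0,1]$:
\begin{enumerate}
\item If $a>1$, then $e_\beta\ge c\beta^\theta$.
\item If $a=1$, then $e_\beta\ge c\beta^\theta(1+|\log\beta|)^{-2/q}$. Given a positive function $\omega$ with $\omega(0^+)=0$, the game can be chosen so that, in addition, $e_{\beta_j}\ge\omega(\beta_j)\beta_j^\theta$ along a sequence $\beta_j\downarrow0$.
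\item For every compact set $\mathcal K\subset\R^d$ with nonempty interior,
\[
W_1(\rho_T^\beta,\rho_T)\ge e_\beta,\qquad\sup_{[0,T]\times\mathcal K}|u^\beta-u|\ge c_{\mathcal K}\,e_\beta.
\]
If $q=2$, then also $\partial_{x_1}(u^\beta-u)\ge c\,e_\beta$ at every point of $[0,T]\times\R^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the costs.} Let $\gamma(w):=\sgn(w)\min\{|w|^{q-1},|w|\}$, which is increasing and Lipschitz. Define
\[
\cH(p,y):=|p|^r+p^2-\phi(y)+\eta R(p,y),\qquad\Lambda(z,y):=\max_{p\in\R}\{pz-\cH(p,y)\}.
\]
By Lemma \ref{lem:R}, $\cH$ is $C^1$, strongly convex in $p$ and concave in $y$. So $\Lambda$ is finite and jointly convex. The same lemma gives $\cH\le\frac32|p|^r+p^2$, and hence $\Lambda\ge z^2/10-3/2$. By Legendre duality and \eqref{eq:Rp},
\begin{equation}\label{eq:min}
\Lambda(z,y)\ge-\cH(0,y)=\phi(y),\quad\text{with equality at }z=\cH_p(0,y)=\eta S(y)^{1/q}.
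\end{equation}
We claim that
\begin{equation}\label{eq:DL}
c\min\{|w|^q,w^2\}\le\cD_{(w,h)}\Lambda(z,y)\le\tfrac12w^2+C|h|^a.
\end{equation}
Lemma \ref{lem:R} gives $\eta|\cD_{(k,h)}R|\le\frac12(\cD_k|\cdot|^r+\cD_h\phi)$. Together with \eqref{eq:phi} and $0\le\cD_k|\cdot|^r\le C|k|^r$, this yields
\[
2k^2-C|h|^a\le\cD_{(k,h)}\cH\le C(|k|^r+k^2).
\]
For the upper bound in \eqref{eq:DL}, write the maximizers at $(z\pm w,y\pm h)$ as $p\pm k$, and use $p$ as a competitor at $(z,y)$. This gives
\[
\cD_{(w,h)}\Lambda(z,y)\le2kw-\cD_{(k,h)}\cH(p,y)\le\tfrac12w^2+C|h|^a.
\]
For the lower bound, let $p$ be the maximizer at $(z,y)$, and use $p\pm k$ as competitors at $(z\pm w,y\pm h)$. This gives $\cD_{(w,h)}\Lambda\ge2kw-C(|k|^r+k^2)$ for every $k$. Taking $k$ to be a small fixed multiple of $\gamma(w)$ proves the claim.

With $\psi(w):=|w|^b+w^2$ and a constant $x_*\in\R$ to be chosen, set
\[
L(x,v):=\Lambda(v_1,x_2)+\psi(v_2)+\sum_{i=3}^dv_i^2,\qquad
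g(x,\mu):=\gamma(\bar\mu-x_*)\,x_1+(\bar\mu-x_*).
\]
Assumption \ref{as:reg} follows from \eqref{eq:DL}. Assumption \ref{as:lip} follows from the quadratic lower bound on $\Lambda$ and the Lipschitz continuity of $\gamma$. For $g$, the displacement pairing and the Lasry--Lions pairing both equal
\[
\big(\gamma(\bar\mu^1-x_*)-\gamma(\bar\mu^2-x_*)\big)(\bar\mu^1-\bar\mu^2)\ge0.
\]
By \eqref{eq:mid} and \eqref{eq:DL}, the random variable $\mathfrak m$ inside the expectation in \eqref{eq:M} satisfies $\mathfrak m\ge0$ and $|V^1-V^2|^2\le C(\mathfrak m+\mathfrak m^{2/q})$. Jensen's inequality then gives \eqref{eq:coer}. Thus all three assumptions hold, with a constant $M$ that is independent of $x_*$ and $(\varepsilon_n)$.

\smallskip
\emph{Step 2: the noiseless equilibrium.} We construct $\alpha^0$, a multiplier $\Gamma^0=(P^0,Q^0,0)$ and a time $\tau\le T/2$ such that
\begin{equation}\label{eq:rest}
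X^0_{t,2}=0,\qquad\alpha^0_t=P^0_t=Q^0_t=0\qquad\text{for }t\ge\tau.
\end{equation}
We then set $x_*:=\E X^0_{T,1}$, so that $g(\cdot,\rho_T)=0$.

In case (i), take $\alpha^0=0$, $\Gamma^0=0$ and $\tau=0$. This is a selection, because $L\ge0$ and $L(x,0)=0$ when $x_2=0$.

In case (ii), fix $\tau\in(0,T/2]$. Assume for now that $|\xi_2|\le y_*$ almost surely, where $y_*\le1$ is small depending on $\tau$. Let $\mathsf w(y)\ge0$ solve
\[
\mathsf w\psi'(\mathsf w)-\psi(\mathsf w)=(b-1)\mathsf w^b+\mathsf w^2=\phi(y).
\]
Then $\mathsf w(y)\ge c|y|^{a/b}$ for $|y|\le1$. Let $y_t$ solve $\dot y=-\sgn(y)\mathsf w(y)$ from $y_0=\xi_2$ until it reaches $0$, and let it stay there. Since $a<b$, this takes time at most $Cy_*^{1-a/b}$, which is at most $\tau$ for small $y_*$. Put
\[
\alpha^0_t=\eta S(y_t)^{1/q}\be_1+\dot y_t\be_2,\qquad P^0_t=\phi'(y_t)\be_2,\qquad Q^0_t=\psi'(\dot y_t)\be_2.
\]
By \eqref{eq:min}, $L(x,v)\ge\phi(x_2)+\psi(v_2)$, with equality at $(X^0_t,\alpha^0_t)$. So $\Gamma^0$ is a selection. Differentiating $\dot y\psi'(\dot y)-\psi(\dot y)=\phi(y)$ gives $\dot Q^0=P^0$ while $y\ne0$, and both sides vanish afterwards. Since $Q^0$ is continuous and $Q^0_T=0$, integration by parts gives \eqref{eq:foc}. Thus $\alpha^0$ is the equilibrium, and \eqref{eq:rest} holds.

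\smallskip
\emph{Step 3: the second coordinate spreads.} Let $\Gamma^\beta$ be a multiplier for $\alpha^\beta$, and put $y^\beta_t:=X^\beta_{t,2}$. For almost every $t\ge\tau$, \eqref{eq:rest} and the subgradient inequality give
\[
\cM_t\ge\E\big[L(X^\beta_t,\alpha^\beta_t)-L(X^0_t,\alpha^0_t)\big]=\E L(X^\beta_t,\alpha^\beta_t)\ge\E|\alpha^\beta_{t,2}|^b.
\]
By \eqref{eq:gap}, Lemma \ref{lem:occ} applies to $y^\beta$. Put $\ell_\beta:=c_1\beta^{\kappa/a}$. Since $S$ increases in $|y|$,
\begin{equation}\label{eq:spread}
\E\int_\tau^TS(y^\beta_t)^{1/q}\,dt\ge\frac{3T}8S(\ell_\beta)^{1/q}.
\end{equation}

\smallskip
\emph{Step 4: the first coordinate drifts.} As $L$ does not depend on $x_1$, we have $P^\beta_{t,1}=0$. Also $G^\beta=\gamma(e_\beta)\be_1$. Testing \eqref{eq:foc} with processes parallel to $\be_1$ gives $Q^\beta_{t,1}=-\gamma(e_\beta)$. By Legendre duality,
\[
\alpha^\beta_{t,1}=\cH_p\big(-\gamma(e_\beta),y^\beta_t\big).
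\]
Both $\cH$ and $\frac32|p|^r+p^2-\cH$ are convex in $p$. Hence $\cH_p$ increases in $p$, and $\cH_p(0,y)-\cH_p(-p,y)\le3p^{r-1}+2p$ for $p\ge0$. For $e\ge0$ we have $\gamma(e)\le e$ and $\gamma(e)^{r-1}\le e$, because $(q-1)(r-1)=1$. Writing $e_\beta^+=\max\{e_\beta,0\}$, we conclude that
\begin{equation}\label{eq:drift}
\alpha^\beta_{t,1}\ge\eta S(y^\beta_t)^{1/q}-5e_\beta^+.
\end{equation}
Now $e_\beta=\E\int_0^T(\alpha^\beta_{t,1}-\alpha^0_{t,1})\,dt$. On $[0,\tau]$ we use \eqref{eq:main} and the Cauchy--Schwarz inequality. On $[\tau,T]$ we use \eqref{eq:rest}, \eqref{eq:spread} and \eqref{eq:drift}. The result is
\begin{equation}\label{eq:key}
(1+5T)\,e_\beta^+\ge\frac{3\eta T}8S(\ell_\beta)^{1/q}-C\sqrt\tau\,\beta^\theta.
\end{equation}
The constants $C$ and $c_1$ do not depend on $\tau$, $m_0$ or $(\varepsilon_n)$, because the constant in Theorem \ref{thm:rho} does not.

\smallskip
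\emph{Step 5: conclusion.} If $a>1$, then $S(\ell_\beta)^{1/q}=c_1^{a/q}\beta^\theta$. So \eqref{eq:key} gives (1), provided that in case (ii) we first fix $\tau$ small and then $y_*$.

If $a=1$, we are in case (i) and $\tau=0$. Define $n(\beta)\ge1$ by $2^{-n(\beta)}\le\ell_\beta<2^{1-n(\beta)}$. One summand of \eqref{eq:S} gives $S(\ell_\beta)\ge\varepsilon_{n(\beta)}\ell_\beta/4$. Hence
\[
e_\beta\ge c_2\,\varepsilon_{n(\beta)}^{1/q}\,\beta^\theta,
\]
where neither $c_2$ nor $n(\beta)$ depends on $(\varepsilon_n)$. Choose $\beta_j\downarrow0$ with $\sum_j(\omega(\beta_j)/c_2)^q\le1/2$, and set
\[
\varepsilon_n:=\frac1{4(n+1)^2}+\sum_{j:\,n(\beta_j)=n}\big(\omega(\beta_j)/c_2\big)^q.
\]
Then $\sum_n\varepsilon_n\le1$. Since $n(\beta)\le C(1+|\log\beta|)$, both claims in (2) follow.

For (3), the bound on $W_1$ follows by testing against $x_1$. Next,
\[
u^\beta(T,x)-u(T,x)=\gamma(e_\beta)x_1+e_\beta.
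\]
The supremum over $\mathcal K$ is a norm on the finite-dimensional space of affine functions, so it is at least $c_{\mathcal K}e_\beta$ here. Finally, $L$ does not depend on $x_1$, so $u^\beta(t,x)-\gamma(e_\beta)x_1$ and $u(t,x)$ do not depend on $x_1$. Thus $\partial_{x_1}(u^\beta-u)\equiv\gamma(e_\beta)$, which equals $e_\beta$ when $q=2$.

It remains to remove the restriction $|\xi_2|\le y_*$ in case (ii). Choose $N\ge1$ with $|\xi_2|\le Ny_*$, and build $(L,g)$ for the initial state $\xi/N$. Then use the costs $L(x/N,v/N)$ and $g(x/N,\mu_N)$, where $\mu_N$ is the image of $\mu$ under $x\mapsto x/N$. They satisfy the same assumptions with a different $M$. Their equilibrium from $\xi$ with noise $\beta$ is $N\alpha^{\beta/N}$, and their value function is $u^{\beta/N}(t,x/N)$. So (1) and (3) persist, with constants depending on $N$.
\end{proof}

\begin{remark}
For $a=b=q=2$, this game has a Hamiltonian that is $C^{1,1}$ and uniformly convex in $p$. It satisfies \cite[Assumptions 2.1--2.3]{YDT}, with second derivatives understood almost everywhere. In case (i), its errors in $u^\beta$, $\nabla u^\beta$ and $\rho^\beta$ are all at least $c\beta$. So none of the three rates in \cite{YDT} can be improved for $C^{1,1}$ data.
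\end{remark}

\subsection{The quadratic Hamiltonian}
The preceding Lagrangian mixes position and velocity. The loss of rate also occurs with the standard kinetic energy.

\begin{theorem}\label{thm:quad}
Let $d\ge1$, $T>0$, $1<a\le2$, $b=q=2$ and $m_0=\delta_0$, so that $\theta=2a/(a+2)$. There is a function $f$ such that
\[
L(x,v,\mu)=\tfrac12|v|^2+f(x,\mu),\qquad g(x,\mu)=x_1\bar\mu
\]
satisfy Assumptions \ref{as:reg} and \ref{as:mon}, and for all $\beta\in(0,1]$,
\[
W_1(\rho^\beta_T,\rho_T)\ge c\beta^\theta,\qquad|u^\beta(T,x)-u(T,x)|\ge c|x_1|\beta^\theta.
\]
If $d\ge2$, then $f$ is independent of $\mu$, and Assumption \ref{as:lip} holds too.
\end{theorem}

\begin{proof}
Here $r=2$. Put $U(z,y):=z^2+\phi(y)-\eta R(z,y)$. By Lemma \ref{lem:R}, $U$ is convex, nonnegative and $C^1$. It also satisfies $\nabla U(0,0)=0$ and $\cD_{(k,h)}U\le3k^2+C|h|^a$.

For $d\ge2$, take $f(x):=U(x_1,x_2)$. The three assumptions are then immediate. For $d=1$, take
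\[
f(x,\mu):=U(\bar\mu,x-\bar\mu)+x\int(U_z-U_y)(\bar\mu,x'-\bar\mu)\,\mu(dx').
\]
Since $\nabla U$ is continuous with linear growth, Assumption \ref{as:reg} holds. The map $X\mapsto\partial_xf(X,\Law X)$ is the gradient on $L^2(\Omega)$ of the convex functional $X\mapsto\E U(\E X,X-\E X)$, so it is monotone. Hence $\cM\ge\|V^1-V^2\|_2^2$, and Assumption \ref{as:mon} holds.

In both cases $\alpha^0=0$ is the noiseless equilibrium, with $X^0=0$ and $\Gamma^0=0$. Put
\[
(z_t,y_t):=\begin{cases}(X^\beta_{t,1},X^\beta_{t,2})&\text{if }d\ge2,\\(\E X^\beta_t,\,X_t^\beta-\E X^\beta_t)&\text{if }d=1,\end{cases}
\]
and $m(t):=\E X^\beta_{t,1}=\E z_t$. The multiplier of $\alpha^\beta$ satisfies
\[
\E P^\beta_{t,1}=\E U_z(z_t,y_t)=2m(t)-\eta\,\E R_p(z_t,y_t),\qquad\E Q^\beta_{t,1}=\dot m(t),\qquad G^\beta=m(T)\be_1.
\]
Test \eqref{eq:foc} with $h=\dot\chi\,\be_1$, where $\chi(t)=\sinh(\sqrt2\,t)$. Since $\ddot\chi=2\chi$ and $m(0)=0$, integration by parts gives
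\begin{equation}\label{eq:mean}
\big(\dot\chi(T)+\chi(T)\big)m(T)=\eta\int_0^T\chi(t)\,\E R_p(z_t,y_t)\,dt.
\end{equation}
The integrand is nonnegative by \eqref{eq:Rp}.

Theorem \ref{thm:rho} gives $\|\alpha^\beta\|^2\le C\beta^{2\theta}=C\beta^\kappa$, so Lemma \ref{lem:occ} applies to $y$. It also gives $\E z_t^2\le C\beta^{2\theta}$, so $\PP(|z_t|>C_2\beta^\theta)\le1/4$ for a suitable $C_2$. Therefore the subset of $[T/2,T]\times\Omega$ on which
\[
|y_t|>c_1\beta^{\kappa/a}\quad\text{and}\quad|z_t|\le C_2\beta^\theta
\]
has measure at least $T/4$. On this subset $S(y_t)^{1/2}\ge c_1^{a/2}\beta^\theta$, and \eqref{eq:Rp} gives $R_p(z_t,y_t)\ge c\beta^\theta$. By \eqref{eq:mean}, $m(T)\ge c\beta^\theta$. The theorem follows, since $W_1(\rho^\beta_T,\rho_T)\ge m(T)$ and $u^\beta(T,x)-u(T,x)=x_1m(T)$.
\end{proof}

\begin{remark}
The games of Theorem \ref{thm:quad} are stable with respect to the initial condition, with constant one. Consider two equilibria with the same $\beta$ and initial states $\xi,\tilde\xi$. By \eqref{eq:foc}, $\alpha_t=-\E[G+\int_t^TP_s\,ds\mid\mathcal F_t]$, and likewise for $\tilde\alpha$. Testing both first-order conditions with $(\alpha-\tilde\alpha)\mathbf 1_{[t,T]}$ then gives, for almost every $t$,
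\[
\E\langle X_t-\tilde X_t,\alpha_t-\tilde\alpha_t\rangle=-\int_t^T\cM_s\,ds-\E\langle G-\tilde G,X_T-\tilde X_T\rangle\le0.
\]
Hence $\sup_t\|X_t-\tilde X_t\|_2\le\|\xi-\tilde\xi\|_2$. This is the form of stability used in the proof of \cite[Corollary 3.4]{YDT}. So well-posedness and this stability, both valid for every $\beta$, do not imply the rate $\mathcal O(\beta)$ when $\nabla^2_{xx}H$ is unbounded.
\end{remark}

\section{Conclusion}\label{sc:con}

For $d\ge2$, the optimal vanishing viscosity exponent under Assumptions \ref{as:reg}--\ref{as:lip} is $\theta=\kappa/q$, both for the distribution of players and for the value function. A single player facing a fixed flow loses only $\mathcal O(\beta^\kappa)$, with $\kappa\ge1$. The larger error in the value function is caused by the displacement of the population. The rate $\mathcal O(\beta)$ survives without uniform convexity of $H$, but it fails as soon as $a<2$ or $q>2$.

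Three questions are left open.
\begin{enumerate}
\item In dimension one, our lower bound covers only $b=q=2$, and its coupling is not smooth in the measure. Can the rate be improved for $d=1$ when the coupling is smooth?
\item For $a\ge b$, and for $a=1$, our examples start from a law on a hyperplane. What is the best rate in these cases when $m_0$ has a smooth density?
\item For $a=1$, Theorem \ref{thm:lower} rules out every bound $\mathcal O(\omega(\beta)\beta^\theta)$ with a prescribed $\omega(\beta)\to0$. Does each fixed game nevertheless converge at a rate of $o(\beta^\theta)$?
\end{enumerate}

\end{document}
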